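# A Short Proof of Exact Recovery for Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard Thresholding Pursuit (HTP) minimizes a loss under a sparsity constraint by repeating a gradient step, a truncation and a refit. The main theorem of Yuan, Li and Zhang (2016) gives conditions under which HTP returns the global sparse minimizer exactly, although the gradient need not vanish there. We derive this theorem from one elementary inequality, used twice. At the current iterate, the inequality bounds the next objective gap by the current distance to the minimizer. At the minimizer, it bounds that distance by the current gap. Under the original hypotheses and step-size, the gap therefore shrinks by a factor of at least three per iteration. Uniqueness, exact recovery and an improved iteration bound follow directly.

## 1 Introduction

When a model has more parameters than there are observations, it is common to require that few of the parameters be nonzero. Fitting the model then means solving

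$$\min_{x\in\mathbb R^p} f(x)\quad\text{s.t. }\|x\|_0\le k, \tag{1}$$

where $f$ is a differentiable loss and $1\le k\le p$. This problem is NP-hard even for least squares (Natarajan, 1995).

Thresholding methods are a standard way to attack it. Iterative hard thresholding (IHT) (Blumensath & Davies, 2009) truncates each gradient step to its $k$ largest entries. HTP (Foucart, 2011) also minimizes the loss over the retained coordinates. Both began in compressive sensing and were later analyzed for general losses (Blumensath, 2013; Yuan et al., 2014; Jain et al., 2014). For noisy data, those analyses bound the estimation error up to a nonzero residual term.

### 1.1 The problem: a simple proof of exact recovery

Yuan et al. (2016, Theorem 1) give a stronger guarantee for Algorithm 1. Its output is exactly the global minimizer $x^\star$ of (1), provided that $f$ is well conditioned in sparse directions and the nonzero entries of $x^\star$ dominate $\nabla f(x^\star)$. Their argument tracks the coordinates that each iterate wrongly includes or omits, and treats uniqueness, termination and the rate separately. We show that a single estimate gives all three.

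---

**Algorithm 1:** Hard Thresholding Pursuit with step-size $\eta$.

Set $x^{(0)}=0$ and $F^{(0)}=\emptyset$. For $t=1,2,\dots$:

- (S1) Form $\tilde x^{(t)}=x^{(t-1)}-\eta\nabla f(x^{(t-1)})$.
- (S2) Let $F^{(t)}$ index $k$ entries of $\tilde x^{(t)}$ of largest magnitude, with ties broken by any fixed rule.
- (S3) Let $x^{(t)}$ minimize $f$ among vectors supported in $F^{(t)}$.
- (S4) If $F^{(t)}=F^{(t-1)}$, stop and output $x^{(t)}$.

---

### 1.2 Overview of our results

Truncating a gradient step minimizes a quadratic model of $f$ over the sparse vectors, whatever the length of the step. The hypothesis on $x^\star$ says that it survives a *long* gradient step followed by truncation. Our *first* result (Proposition 1) concludes from this that $f$ grows quadratically away from $x^\star$ on the whole feasible set. Our *second* result (Theorem 1) applies the same model inequality to the step HTP actually takes, and obtains the exact recovery theorem. The support recovery theorem of Yuan et al. (2016) follows as Corollary 1. Table 1 compares the two proofs, and §2.3 credits the sources of the ingredients.

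Table 1: Two proofs of exact recovery. Here $\kappa\le 8/7$ is the restricted condition number.

| Proof | Tools | Factor on the objective gap per iteration |
|---|---|---|
| Yuan et al. (2016) | Sufficient decrease, contraction of the gradient map, refit error bound, support exchange, gradient dominance | $1-(\kappa-1)/\kappa^3>0.9$ |
| This paper | One completed square, used twice | $1/3$ |

### 1.3 Notation and organization

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $[x]_i$ for the entries of $x$, and $x_{\min}$ for the least magnitude of a nonzero entry. A vector is $k$-sparse if $\|x\|_0\le k$. A *$k$-truncation* of $v$ keeps $k$ entries of largest magnitude and sets the rest to zero. However ties are broken, it is a nearest $k$-sparse vector to $v$.

**Organization** The results are stated and compared with earlier work in §2. Support recovery is treated in §3, and §4 concludes. Appendices A–C contain the complete proof of the main theorem, and Appendix D proves the corollary.

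## 2 A Direct Exact Recovery Analysis

The analysis has two parts:

- Proposition 1 bounds the distance to $x^\star$ by the objective gap.
- Theorem 1 combines this with a bound on one HTP step.

Throughout, $f$ satisfies the following condition. The constants are called $m_{2k}$ and $M_{2k}$ in (Yuan et al., 2016).

**Definition 1** (Restricted strong convexity and smoothness). *The loss $f$ is restricted $m$-strongly convex and $M$-smooth, with $0<m\le M$, if*

$$\frac m2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac M2\|y-x\|^2\quad\text{whenever }\|y-x\|_0\le 2k. \tag{2}$$

In particular, $f$ has a unique minimizer on each coordinate subspace of dimension at most $k$. So (S3) is well defined and (1) has a solution. Fix a solution $x^\star$ and put $F^\star=\operatorname{supp}(x^\star)$.

### 2.1 Preliminary: Quadratic growth around $x^\star$

Call a $k$-sparse vector $z$ *basic* if $\nabla f(z)$ vanishes on every set of $k$ indices containing $\operatorname{supp}(z)$. These are the basic feasible vectors of Beck & Eldar (2013). The vector $x^\star$ is basic, since it minimizes $f$ on each such set of coordinates. A basic vector with nonzero gradient has exactly $k$ nonzero entries, because otherwise these sets would cover all indices. For basic $z$ we may thus define

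$$\gamma(z):=\frac{\|\nabla f(z)\|_\infty}{z_{\min}},\qquad\text{with }\gamma(z):=0\text{ if }\nabla f(z)=0 .$$

The next result is proved in Appendix B.

**Proposition 1.** *If $z$ is basic, then every $k$-sparse $y$ satisfies*

$$f(y)-f(z)\ge\frac{m-\gamma(z)}2\,\|y-z\|^2 .$$

*In particular, if $\gamma(z)<m$, then $z$ is the unique solution of (1).*

### 2.2 Main result: Exact recovery by HTP

Write $\Delta^{(t)}=f(x^{(t)})-f(x^\star)$. Following Yuan et al. (2016), let

$$\Delta^{-\star}=\min\{f(x)-f(x^\star):\ \|x\|_0\le k,\ \operatorname{supp}(x)\ne F^\star,\ f(x)>f(x^\star)\}.$$

This definition presupposes $\|x^\star\|_0=k$, since otherwise adding a tiny entry to $x^\star$ gives arbitrarily small positive gaps. We therefore take $\|x^\star\|_0=k$, which is automatic if $\nabla f(x^\star)\neq0$. Remark 2 covers the other case. The iteration bound stated by Yuan et al. (2016) is

$$T=\left\lceil\frac{M^3}{m^2(M-m)}\ln\frac{\Delta^{(0)}}{\Delta^{-\star}}\right\rceil,$$

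read as $\infty$ if $M=m$. The following theorem has their hypotheses and step-size, and is proved in Appendix C.

**Theorem 1.** *Suppose that*

$$\vartheta^\star:=\frac{Mx^\star_{\min}}{\|\nabla f(x^\star)\|_\infty}\in(1,\infty],\qquad \frac mM\ge\frac78+\frac1{8\vartheta^\star},\qquad \eta=\frac m{M^2}.$$

*Then:*

*(a) The solution $x^\star$ is unique, and $\Delta^{(t)}\le\Delta^{(t-1)}/3$ at every iteration.*

*(b) HTP stops with output $x^\star$ after at most*

$$N=\left\lfloor\log_3\frac{\Delta^{(0)}}{\Delta^{-\star}}\right\rfloor+2$$

*iterations, including the last one, which only confirms the support.*

*(c) We have $N\le\max\{2,T\}$ for all $k$, and $N\le T$ for $k\ge2$.*

**Remark 1** (The case $k=1$). The maximum in (c) is needed because the stopping test cannot succeed before the second iteration. If $T=1$, the theorem still gives $x^{(T)}=x^\star$. The value $T=0$ can also occur, and there the original bound is false as printed. For example, take $p=2$, $k=1$ and

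$$f(x)=\tfrac12\|x\|^2+0.01\,[x]_1[x]_2-[x]_1 .$$

The hypotheses hold with $m=0.99$, $M=1.01$, $x^\star=(1,0)$ and $\vartheta^\star=101$. But $\Delta^{(0)}=\Delta^{-\star}=1/2$, so $T=0$ although $x^{(0)}\ne x^\star$.

**Remark 2** (Fewer than $k$ nonzero entries). If $\|x^\star\|_0<k$, then $\nabla f(x^\star)=0$, and we set $\vartheta^\star=\infty$. The proofs of (a), and of the fact that HTP can stop only at $x^\star$, are unchanged. Since $\Delta^{(t)}$ has finitely many possible values, it reaches zero at some time $t$. Then $x^{(t)}=x^{(t+1)}=x^\star$, so $F^{(t+1)}=F^{(t+2)}$. Thus HTP again stops with output $x^\star$.

**Remark 3** (Other step-sizes, and IHT). Whenever $\gamma(x^\star)<m$ and $0<\eta\le1/M$, the first two inequalities of (A.2) below give

$$\Delta^{(t)}\le\frac{1/\eta-m}{m-\gamma(x^\star)}\,\Delta^{(t-1)} .$$

For $\eta=1/M$, this is a contraction as soon as $M/m<2\vartheta^\star/(\vartheta^\star+1)$. The original theorem asks for $M/m\le8\vartheta^\star/(7\vartheta^\star+1)$. The estimate uses only that refitting does not increase $f$, so it also holds for IHT.

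### 2.3 Comparison with prior proofs

**The original proof.** Besides being shorter, our argument avoids two steps in Appendix C of (Yuan et al., 2016) that are not justified as written. The last line of their (A.12) bounds a Euclidean norm below by the sum of the norms of two disjoint blocks, which in general costs a factor $\sqrt2$. Their Step (c) uses $|F^\star\setminus F^{(t-1)}|\le|F^{(t)}\setminus F^{(t-1)}|$, whereas their Step (b) provides only one exchanged index. Theorem 1 shows that neither issue affects the result.

**Sources of the ingredients.** Each half of our argument has close antecedents.

- *The one-step bound.* Comparing the truncated step with the optimum inside a quadratic model is the method of Garg & Khandekar (2009) and Meka et al. (2009) for least squares. It gives exact convergence when the residual is zero. The noisy analysis of Meka et al. stops at a multiple of the noise level.
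- *The growth bound.* Fixed points of thresholding were studied by Beck & Eldar (2013). Inequalities of the type in Proposition 1 underlie the local concavity of Barber & Ha (2018) and the relative concavity of Liu & Barber (2020). The convergence theorem of the former is local. That of the latter compares with vectors sparser than the iterates.
- *The condition in Remark 3.* The closest result is Theorem 2 of Ha, Liu & Barber (2018), for rank constraints. Under the matrix analogue of $\gamma(x^\star)+1/\eta<2m$ and $\eta\le 1/M$, it shows that the global minimizer is the only fixed point of projected gradient descent. It gives no rate.

Our contribution is to read the two bounds as the same inequality and to chain them. This gives a global contraction with no residual term, even when $\nabla f(x^\star)\ne0$.

**Related guarantees.** Shen & Li (2017) and Yuan et al. (2018) develop support recovery for HTP further. For rank constraints, Zhang (2024) proves global linear convergence for condition numbers below $3$, assuming that the gradient vanishes at the solution.

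## 3 Application to Support Recovery

Proposition 1 also gives Theorem 2 of Yuan et al. (2016), on which their regression examples rely. Let $\bar x$ have exactly $k$ nonzero entries, and let $z$ minimize $f$ among vectors supported in $\operatorname{supp}(\bar x)$. Define $\bar l>0$ by

$$f(z)=f(\bar x)+\langle\nabla f(\bar x),z-\bar x\rangle+\frac{\bar l}2\|z-\bar x\|_1^2,$$

with $\bar l=\infty$ if $z=\bar x$. The following is proved in Appendix D.

**Corollary 1.** *Under the hypotheses of Theorem 1, the output of HTP has the same support as $\bar x$ in each of these cases:*

*(1) $\bar x_{\min}\ge\dfrac{2\sqrt{2k}}m\|\nabla f(\bar x)\|_\infty$;*

*(2) $\vartheta^\star<\infty$ and $\bar x_{\min}\ge\left(\dfrac{\vartheta^\star}M+\dfrac{2\vartheta^\star+2}{\bar l}\right)\|\nabla f(\bar x)\|_\infty$.*

## 4 Conclusions

Exact recovery by HTP follows from the fact that truncation is a nearest-point map, used once at the iterate and once at the minimizer. The resulting proof needs no analysis of how supports change between iterations. It also improves the contraction factor from more than $0.9$ to $1/3$, and the contraction holds with or without refitting.

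## A Technical Lemma

**Lemma 1.** *Let $x$ and $y$ be $k$-sparse, let $L>0$, and let $x^+$ be any $k$-truncation of $x-\nabla f(x)/L$. Put*

$$Q(u)=f(x)+\langle\nabla f(x),u-x\rangle+\frac L2\|u-x\|^2 .$$

*Then*

$$Q(x^+)\le f(y)+\frac{L-m}2\|y-x\|^2 .$$

*Proof.* Up to an additive constant, $Q(u)$ equals $\frac L2\|u-(x-\nabla f(x)/L)\|^2$. Hence $Q(x^+)\le Q(y)$. The lower bound in (2) gives $Q(y)\le f(y)+\frac{L-m}2\|y-x\|^2$. ∎

## B Proof of Proposition 1

If $\nabla f(z)=0$, the claim is the lower bound in (2). Otherwise $z$ has exactly $k$ nonzero entries. The vector $z-\nabla f(z)/\gamma(z)$ agrees with $z$ on these entries, and its other entries have magnitude at most $z_{\min}$. So $z$ is a $k$-truncation of it. Apply Lemma 1 with $x=x^+=z$ and $L=\gamma(z)$, noting that $Q(z)=f(z)$. ∎

## C Proof of Theorem 1

**Step (a): Contraction.** Put $\gamma=\gamma(x^\star)=M/\vartheta^\star$. The hypotheses say that $\gamma<M$ and $8m\ge7M+\gamma$. Hence $\gamma<m$, $M/m\le8/7$ and $M-m\le(m-\gamma)/7$. By Proposition 1, $x^\star$ is unique. Moreover,

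$$0\le\frac1\eta-m=\Big(1+\frac Mm\Big)(M-m)\le\frac{15}{49}(m-\gamma)\le\frac{m-\gamma}3. \tag{A.1}$$

Apply Lemma 1 with $x=x^{(t-1)}$, $y=x^\star$ and $L=1/\eta\ge M$, taking for $x^+$ the truncation of $\tilde x^{(t)}$ to $F^{(t)}$. By (S3) and the upper bound in (2), $f(x^{(t)})\le f(x^+)\le Q(x^+)$. Lemma 1, Proposition 1 and (A.1) now give, in turn,

$$\Delta^{(t)}\ \le\ \frac{1/\eta-m}2\,\|x^{(t-1)}-x^\star\|^2\ \le\ \frac{1/\eta-m}{m-\gamma}\,\Delta^{(t-1)}\ \le\ \frac13\,\Delta^{(t-1)}. \tag{A.2}$$

**Step (b): Termination.** If HTP stops at time $t$, then $x^{(t)}=x^{(t-1)}$. So (A.2) forces $\Delta^{(t)}=0$, and the output is $x^\star$.

The $k$-sparse vectors with support other than $F^\star$ form a finite union of coordinate subspaces that contains $0$ and misses $x^\star$. By uniqueness, $\Delta^{-\star}$ is the least gap on this union, and $0<\Delta^{-\star}\le\Delta^{(0)}$. In particular $N\ge2$. For $t\ge N-1$ we have $\Delta^{(t)}\le3^{-t}\Delta^{(0)}<\Delta^{-\star}$, so $\operatorname{supp}(x^{(t)})=F^\star$. As $|F^\star|=k$, this means $F^{(t)}=F^\star$. The stopping test therefore succeeds at time $N$ at the latest.

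**Step (c): Comparison with $T$.** We may assume $m<M$. Let $\ell=\ln(\Delta^{(0)}/\Delta^{-\star})\ge0$. Since $M/(M-m)\ge8$, we have $T\ge8\ell$. If $N>2$, then $\ell\ge\ln3>1$, and so $N\le\ell+2\le8\ell\le T$. Thus $N\le\max\{2,T\}$.

Now let $k\ge2$. Because $\nabla f(x^\star)$ vanishes on $F^\star$, condition (2) gives

$$\Delta^{(0)}\ge\frac m2\|x^\star\|^2\ge m\,(x^\star_{\min})^2,\qquad \Delta^{-\star}\le\frac M2(x^\star_{\min})^2,$$

the second by deleting a smallest nonzero entry of $x^\star$. Hence $T\ge8\ln(7/4)>2$, and $N\le T$. ∎

## D Proof of Corollary 1

By Theorem 1, it suffices to show that $\operatorname{supp}(\bar x)=F^\star$. Write $G=\|\nabla f(\bar x)\|_\infty$.

**Case (1).** From $f(x^\star)\le f(\bar x)$ and (2),

$$\frac m2\|x^\star-\bar x\|^2\le G\|x^\star-\bar x\|_1\le\sqrt{2k}\,G\,\|x^\star-\bar x\| .$$

So $\|x^\star-\bar x\|\le\bar x_{\min}$. Both supports have size $k$. If they differed, each would contain an index outside the other, giving the contradiction $\|x^\star-\bar x\|^2\ge\bar x_{\min}^2+(x^\star_{\min})^2$.

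**Case (2).** From $f(z)\le f(\bar x)$ and the definition of $\bar l$, we get $\|z-\bar x\|_1\le\delta:=2G/\bar l$.

We use the following standard fact (Nesterov, 2004, Theorem 2.1.5). If $0\le h(u)-h(v)-\langle\nabla h(v),u-v\rangle\le\frac M2\|u-v\|^2$ for all $u,v$ in a Euclidean space, then $\nabla h$ is $M$-Lipschitz. Applying it to $f$ on the coordinates $\operatorname{supp}(\bar x)\cup\{i\}$, for each $i$, gives $\|\nabla f(z)\|_\infty\le G+M\delta$.

The assumption of this case can be rewritten as

$$\bar x_{\min}-\delta\ge\frac{\vartheta^\star}M\,(G+M\delta).$$

The left side is positive: this follows from the display if $G>0$, and $\delta=0$ if $G=0$. Hence $\operatorname{supp}(z)=\operatorname{supp}(\bar x)$ and $z_{\min}\ge\bar x_{\min}-\delta$. So $z$ is basic, and $\gamma(z)\le M/\vartheta^\star<m$. Proposition 1 gives $z=x^\star$. ∎
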